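# The Switching Cost of Variance-Dependent Regret in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The MQL-UCB algorithm of Zhao, He and Gu (2024) attains variance-dependent regret in linear MDPs with $O(dH\log K)$ policy switches, where $d$ is the dimension, $H$ the horizon and $K$ the number of episodes. We determine how far this cost can be reduced. Consider algorithms with regret at most $C\sqrt{\mathrm{Var}_K}+C$, where $\mathrm{Var}_K$ is the total variance, and let $L=\log K/\log C$. Even when the initial state is fixed, (1) deterministic policies require $\Omega(dHL)$ switches, and (2) stochastic policies require $\Omega(L+H\min\{d,L\}/\log C)$ switches. Once $C$ exceeds a fixed polynomial in $d$, $H$ and $\log K$, we give an algorithm that matches the first bound up to a constant and the second up to a factor $\log C$. Hence the switching cost of MQL-UCB is optimal for deterministic policies up to a factor $\log(dH\log K)$. The $\log\log K$ cost familiar from worst-case regret is impossible for variance-dependent regret.

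## 1 Introduction

When deploying a policy is expensive, a reinforcement learning (RL) algorithm is judged by its regret and by its *switching cost*, the number of times it changes policy (Bai et al., 2019). For worst-case regret of order $\sqrt K$, this cost can be very small. It grows as $\log\log K$ in multi-armed bandits (Cesa-Bianchi et al., 2013), in linear bandits with stochastic contexts (Ruan et al., 2021), and in tabular MDPs (Qiao et al., 2022; Zhang et al., 2022). For linear MDPs, Gao et al. (2021) and Wang et al. (2021) obtained $O(dH\log K)$ switches, and Gao et al. suggested that $\log\log K$ should be possible there as well.

A separate line of work replaces $K$ in the regret by the total variance that the learner encounters (Zhao et al., 2023; Zhou et al., 2023). Zhao, He and Gu (2024) joined the two lines. Their algorithm MQL-UCB handles general function approximation, deploys deterministic Markov policies, and has variance-dependent regret. In the linear case it switches $O(dH\log K)$ times. Their accompanying lower bound, $\Omega(dH/\log K)$, is smaller by a factor $\log^2K$ and relies on an adversary who chooses the initial states. This leaves the following question:

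> *Can the $O(dH\log K)$ switching cost be reduced without giving up variance-dependent regret?*

With a fixed initial state, a stochastic policy can explore many directions at once. For worst-case regret in tabular MDPs, this lowers the cost to $O(H+\log\log K)$ (Zhang et al., 2022). We therefore also ask:

> *How many switches does variance-dependent regret require when stochastic policies are allowed?*

We answer both questions for linear MDPs with a fixed initial state. Write the regret guarantee as $C\sqrt{\mathrm{Var}_K}+C$ and put $L=\log K/\log C$.

- **Deterministic policies need $\Omega(dHL)$ switches.** The hard instances have three states and satisfy the assumptions of MQL-UCB. The best earlier bound we know of for a fixed initial state is $\Omega(dH\log\log K)$ (Qiao et al., 2022).
- **Stochastic policies need $\Omega(L+H\min\{d,L\}/\log C)$ switches.** The horizon multiplies $L$ until $L$ reaches $d$. The instances behind this product are tabular.
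- **Both bounds are nearly attained.** One algorithm uses $O(dHL)$ deterministic policies or $O(L+H\min\{d,L\})$ stochastic policies. For large $K$, randomization thus turns the product $dH\cdot L$ into the sum $dH+L$.

**Table 1.** Switching costs for linear MDPs and special cases. In the tabular rows, $d=|\mathcal S||\mathcal A|$.

| Result | Regret | Initial state | Policies | Switches |
|---|---|---|---|---|
| Gao et al. (2021) | sublinear | adversarial | deterministic | $\Omega(dH/\log d)$ |
| Zhao, He and Gu (2024) | sublinear | adversarial | stochastic | $\Omega(dH/\log K)$ |
| Ruan et al. (2021), bandits | $\sqrt K$ | adversarial | stochastic | $\Omega(d\log K/\log(d\log K))$ |
| Qiao et al. (2022), tabular | $\sqrt K$ | fixed | deterministic | $\Theta(dH\log\log K)$ |
| Zhang et al. (2022), tabular | $\sqrt K$ | fixed | stochastic | $O(H+\log\log K)$ |
| MQL-UCB | $\sqrt{\mathrm{Var}_K}$ | adversarial | deterministic | $O(dH\log K)$ |
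| **Theorems 4.1, 4.3** | $\sqrt{\mathrm{Var}_K}$ | fixed | deterministic | $\Theta(dHL)$ |
| **Theorems 4.2, 4.3** | $\sqrt{\mathrm{Var}_K}$ | fixed | stochastic | $L+H\min\{d,L\}$, within $O(\log C)$ |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z=(s,a)$. Asymptotic notation hides only absolute constants. For a measure $\nu$, $\nu(f)$ denotes $\int f\,d\nu$. If $f$ depends only on the state, the integral is against the state marginal of $\nu$.

## 2 Preliminaries

### 2.1 Episodic Linear MDPs

An MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H\ge2$, transition kernels $\mathbb P_h$, and deterministic nonnegative rewards $r_h$. The total reward from any state and stage is at most 1. Every episode starts at the same state $s_1$. We write $[\mathbb P_hV](z)$ and $[\mathbb V_hV](z)$ for the mean and variance of $V(s')$ under $s'\sim\mathbb P_h(\cdot|z)$. The value functions $V_h^\pi,V_h^*,Q_h^*$ are defined as usual.

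**Definition 2.1** (Linear MDP, Jin et al., 2020). There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that
$$\mathbb P_h(s'|z)=\langle\phi(z),\mu_h(s')\rangle,\qquad r_h(z)=\langle\phi(z),\eta_h\rangle .$$
The unknown parameters satisfy $\|\eta_h\|_2\le\sqrt d$ and $\|\sum_{s'}V(s')\mu_h(s')\|_2\le\sqrt d$ for all $V:\mathcal S\to[0,1]$. We write $f_w=\langle\phi(\cdot),w\rangle$.

### 2.2 Switching Cost and Variance-Dependent Regret

A *deterministic policy* is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$. A *stochastic policy* is a distribution over deterministic policies, sampled afresh in each episode.

An algorithm chooses the policy $\pi^k$ of episode $k$ from past observations and private randomness, so it may also choose its switching times adaptively. Let $\bar\pi^k$ be the deterministic policy drawn from $\pi^k$. Define
$$N_{\rm sw}=\sum_{k<K}\mathbb 1\{\pi^{k+1}\ne\pi^k\},\qquad \mathrm{Regret}(K)=\sum_{k\le K}\big(V_1^*-V_1^{\bar\pi^k}\big)(s_1),$$
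$$\mathrm{Var}_K=\sum_{k\le K}\sum_{h\le H}[\mathbb V_hV_{h+1}^{\bar\pi^k}](z_h^k).$$

**Definition 2.2.** For $C\ge2$, an algorithm is *$C$-variance-adaptive* if, on every linear MDP with dimension $d$ and horizon $H$,
$$\mathbb E\,\mathrm{Regret}(K)\le C\sqrt{\mathbb E\,\mathrm{Var}_K}+C. \tag{1}$$
Throughout, $L=\log K/\log C$.

**Remark 2.3.** Theorem 4.1 of Zhao, He and Gu (2024), applied to the linear class with $\delta=1/K$ and $K\ge dH$, gives (1) with $C=\mathrm{poly}(d,H,\log K)$ and $O(dH\log K)$ switches. That theorem also assumes that the second moment of $r_h(z)+V(s')$ lies in the function class. All our hard instances have this property, and our lower bounds use (1) only on those instances.

## 3 Hard Instances, Algorithm and Key Techniques

We first describe the main hard instances and then the components of the algorithm.

### 3.1 Instances with Vanishing Variance

An *exit instance* has three states $s_1,s_+,s_-$. The states $s_\pm$ are absorbing up to stage $H$. The only nonzero reward is 1, paid in $s_+$ at stage $H$.

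In state $s_1$ at a stage $h<H$, the agent either waits and stays in $s_1$, or plays a pair $(i,y)$. Here $i\in[\lfloor d/8\rfloor]$ and $y$ lies in a finite set $\mathcal Y\subset[0,1/3]$. We call $e=(h,i)$ an *exit* and say that the agent plays $(e,y)$. It then moves to $s_-$ with probability
$$(y-\theta_e)^2+\epsilon_e, \tag{2}$$
and to $s_+$ otherwise. The parameters $\theta_e\in\mathcal Y$ and $\epsilon_e\in[0,1/4]$ are unknown.

If the $\epsilon_e$ are tiny, then (1) allows only $O(C^2)$ failures in total. A policy that produces so few failures reveals only about one more digit of $\theta_e$ in base $\Theta(C)$. Moreover, the agent cannot tell whether $\epsilon_e=0$ until it knows $\Omega(L)$ digits. It must therefore refine almost every exit, one digit at a time.

### 3.2 Widths and Confidence Intervals in $\ell_1$

Set $\Gamma=\lfloor C^{1/55}\rfloor$, $m=\Gamma^{14}$ and $\iota=c_0d\log K$, where $c_0$ is a large constant. We do not optimize the exponents.

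To *deploy $\pi$ with weight $\omega$* means to run it for $\Gamma^2m\omega$ episodes and to put $m\omega$ of them in each of $\Gamma^2$ *folds*. The algorithm looks at data only by *opening* the next fold, and it opens each fold once. Given everything opened earlier, a new fold therefore consists of independent episodes.

Let $\nu_h$ be the sum, over completed deployments, of the weight times the law of $z_h$. Define a norm and a *width* by
$$\|w\|_h=\|w\|_2+\nu_h(|f_w|),\qquad u_h(z)=\sup_{w\ne0}\frac{|f_w(z)|}{\|w\|_h}\in[0,1].$$
Widths can only decrease as data accumulate. The estimate $\hat u_h$ is obtained by opening a fold and replacing $\nu_h(|f_w|)$ with $m^{-1}\sum_i|f_w(z_i)|$, where $(z_i,s_i')$ are the fold's stage-$h$ transitions.

Given $V:\mathcal S\to[0,1]$, we estimate $\mathbb P_hV$ from the targets $y_i=V(s_i')$. To estimate $r_h+\mathbb P_hV$, we add the observed rewards to the targets. Let $\mathcal C$ consist of the $w$ with $\|w\|_2\le2\sqrt d$ and $0\le f_w\le2$ that satisfy
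$$\Big|\sum_i\mathrm{sgn}(f_{w'}(z_i))\,(y_i-f_w(z_i))\Big|\le3\sqrt{\iota\sum_i(y_i-f_w(z_i))^2}+3\iota \tag{3}$$
for all $w'$ in a minimal $(1/K)$-net of the Euclidean ball of radius $4\sqrt d$. The confidence interval has endpoints
$$\underline f_h[V]=\min_{w\in\mathcal C}f_w,\qquad \overline f_h[V]=\max_{w\in\mathcal C}f_w .$$

### 3.3 Interval Value Iteration

The algorithm keeps shrinking sets $\mathcal A_h(s)$ of *active* actions. Let $\Pi$ be the set of deterministic policies that use only active actions. The algorithm also keeps *masks* $\chi_h:\mathcal S\times\mathcal A\to\{0,1\}$, which discard trajectories that pass through poorly known pairs. For $g:\mathcal S\times\mathcal A\to[0,1]$, put
$$J_h(\pi,g)=\mathbb E_\pi\Big[g(z_h)\prod_{l<h}\chi_l(z_l)\Big].$$

**Plan$(h,g)$** starts from $\overline Q_h=\underline Q_h=g$. For $l=h-1,\dots,1$ it opens a fold and sets
$$\overline Q_l=\chi_l\min\{1,\overline f_l[\overline V_{l+1}]\},\qquad \underline Q_l=\chi_l\min\{1,\underline f_l[\underline V_{l+1}]\}.$$
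Here $\overline V_l$ and $\underline V_l$ are the maxima of $\overline Q_l$ and $\underline Q_l$ over active actions. Plan returns $\underline J=\underline V_1(s_1)$, $\overline J=\overline V_1(s_1)$, and a policy in $\Pi$ that is greedy for $\underline Q$ up to stage $h$. To *evaluate* a given $\pi\in\Pi$, we run the same recursion with only the actions of $\pi$.

**Eliminate** runs the recursion over all stages from $\overline V_{H+1}=\underline V_{H+1}=0$, with rewards included and without masks. It then deactivates every action with $\overline Q_h(s,a)<\underline V_h(s)$.

### 3.4 Policy Covers

This step is used only when stochastic policies are allowed. Let $\mathcal F$ be a minimal $K^{-2}$-net, in the parameter $w$, of $\{f_w:\|w\|_2\le\sqrt d,\ 0\le f_w\le1\}$, chosen within that set. For each $l<H$:

1. Run Plan$(l,f)$ for every $f\in\mathcal F$, obtaining $\underline J(f)$ and a policy $\pi_f$.
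2. Evaluate every $\pi_{f'}$ on every $f\in\mathcal F$, obtaining upper values $\overline J(\pi_{f'},f)$.
3. Choose a distribution $\rho_l$ on these policies such that
$$d\cdot\mathbb E_{\pi\sim\rho_l}\overline J(\pi,f)\ge\underline J(f)\quad\text{for all }f\in\mathcal F. \tag{4}$$

All the runs in step 1 share one fold per stage, and so do all the runs in step 2.

For each $h$ and $s$, let $a_{h,1}(s),\dots,a_{h,d}(s)$ be active actions whose features form a barycentric spanner of the active features at $s$ (Lemma E.1).

The stochastic policy **Mix$(\pi)$** first picks one of $\pi,\rho_1,\dots,\rho_{H-1}$ uniformly and draws a policy from it. Then, independently at each stage $h$ with probability $1/H$, it replaces the stage-$h$ rule with $a_{h,i}(\cdot)$ for a uniform $i\in[d]$.

> **Algorithm 1 (Layered elimination with $\ell_1$ widths).**
>
> Make all actions active and set $T=\lceil\log_\Gamma K\rceil$.
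>
> For phase $t=1,\dots,T$:
> 1. Set $n=\Gamma^t$ and $\chi_h\equiv1$ for all $h$.
> 2. For $h=1,\dots,H$:
>    - (a) Compute $\hat u_h$, set $g=\min\{1,\Gamma^3\hat u_h\}$, and obtain $(\underline J,\overline J,\pi)$ from Plan$(h,g)$.
>    - (b) If $n\overline J>1$, deploy $\pi$ (deterministic version) or Mix$(\pi)$ (stochastic version) with weight $\Gamma^7n$, and return to (a).
>    - (c) Otherwise set $\chi_h=\mathbb 1\{g<1\}$.
> 3. Run Eliminate.
>
> Play one policy of $\Pi$ in all remaining episodes.

The algorithm stops after $K$ episodes, even in the middle of a deployment. As a safeguard, it keeps its current policy forever if a step is undefined or if another switch would exceed the bound of Theorem 4.3.

A cover predicts where every active policy goes, apart from $\mathrm{poly}(\Gamma)$ trajectories per phase. Only these trajectories can force a second deployment within a phase. One transition later, their distribution lies in a $d$-dimensional space. We show that this lets them force only $O(d)$ deployments per stage over the whole run.

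## 4 Main Results

We state the two lower bounds first and then the guarantee for Algorithm 1.

**Theorem 4.1.** Let $d\ge8$ and $L\ge200$. For every $C$-variance-adaptive algorithm that deploys deterministic policies, there is an exit instance on which
$$\mathbb E N_{\rm sw}=\Omega(dHL).$$

**Theorem 4.2.** Let $d\ge8$ and $L\ge200$. For every $C$-variance-adaptive algorithm, with stochastic policies allowed, there is a linear MDP on which
$$\mathbb E N_{\rm sw}=\Omega\Big(L+\frac{H\min\{d,L\}}{\log C}\Big).$$

**Theorem 4.3.** There is a constant $c$ such that the following holds whenever $(c\,d^2H^2\log K)^{55}\le C\le K$. Both versions of Algorithm 1 are $C$-variance-adaptive. The deterministic version has
$$N_{\rm sw}\le3dHT+1=O(dHL),$$
and the stochastic version has
$$N_{\rm sw}\le T+H\min\{T,29d\}+1=O(L+H\min\{d,L\}).$$

Taking $C$ polylogarithmic gives the following.

**Corollary 4.4.** Fix $d\ge8$ and $H\ge2$, let $C=(\log K)^{56}$, and let $K$ be large enough. The optimal switching cost of a $C$-variance-adaptive algorithm is
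$$\Theta\Big(\frac{dH\log K}{\log\log K}\Big)\ \text{with deterministic policies},\qquad \Theta\Big(\frac{\log K}{\log\log K}\Big)\ \text{with stochastic policies}.$$

**Remark 4.5.** Suppose $K$ is a large enough polynomial in $dH$. By Remark 2.3 and Theorem 4.1, no algorithm that deploys deterministic policies and has the regret guarantee of MQL-UCB can improve on $dH\log K$ switches by more than a factor $O(\log(dH\log K))$. Theorem 4.1 also gives a trade-off: a budget of $S$ switches forces $C\ge K^{\Omega(\min\{1,dH/S\})}$. In particular, $O(dH\log\log K)$ switches force $C\ge K^{\Omega(1/\log\log K)}$.

**Remark 4.6.** The lower bounds use (1) only through Lemma B.1. They therefore also hold for small-loss guarantees of the form $C\sqrt{K(1-V_1^*(s_1))}+C$.

## 5 Conclusion and Future Work

Variance-dependent regret requires nearly logarithmically many switches, even with a fixed initial state and stochastic policies. For deterministic policies the exact order is $dH\log K/\log C$, which leaves little room to improve the switching cost of MQL-UCB.

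Algorithm 1 serves to show that the lower bounds are nearly tight. It is not computationally efficient, and its regret carries a large polynomial factor. We leave open whether $O(dH+\log K)$ stochastic policies can attain the sharp leading term of MQL-UCB, and whether the factor $\log C$ between Theorems 4.2 and 4.3 can be closed.

## Appendix A. Additional Related Work

### A.1 Lower Bounds on Adaptivity

The embedding of $\Omega(dH)$ arms along a waiting path is due to Qiao et al. (2022, 2023). Ruan et al. (2021) force a learner to acquire a parameter one scale at a time by changing the contexts adversarially. In our instances the environment never changes, and the regret guarantee itself imposes this pace.

Lumbreras and Tomamichel (2024) studied linear bandits whose noise vanishes at the optimal action, as in (2), without a constraint on switching. The analysis of a single combination lock in Appendix C follows Huang et al. (2022) and Zhao, He and Gu (2024). We replace the adversary of the latter with a fixed distribution over locks.

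### A.2 Exploration with Few Deployments

Layer-by-layer exploration appears in Huang et al. (2022). The masks follow the truncated MDPs of Qiao et al. (2022) and Zhang et al. (2022, 2025). The last of these works explores a linear MDP in $H$ deployments, in the reward-free setting.

The test (3) is a variant of the variance-aware confidence sets of Zhang et al. (2021). Bounding $\ell_1$ widths through a well-conditioned basis is standard in $\ell_p$ regression (Dasgupta et al., 2009). Lemma E.2 is a form of the determinant argument of Abbasi-Yadkori et al. (2011).

## Appendix B. Proof of Theorem 4.1

Let $R_k$ be the total reward in episode $k$. Put $F=\mathbb E\sum_k(1-R_k)$ and $F^*=K(1-V_1^*(s_1))$.

**Lemma B.1.** If (1) holds, then $F\le2F^*+2C^2$.

*Proof.* Given $\bar\pi^k$, the law of total variance bounds the expected contribution of episode $k$ to $\mathrm{Var}_K$ by $\mathrm{Var}(R_k)\le\mathbb E(1-R_k)$. Hence $F\le F^*+C\sqrt F+C$. Now use $C\sqrt F\le F/2+C^2/2$ and $C\ge2$. ∎

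**Lemma B.2.** For $d\ge8$, every exit instance is a linear MDP, with features that do not depend on $(\theta,\epsilon)$. The second moment of $r_h(z)+V(s')$ is also linear in these features.

*Proof.* Give one coordinate each to $s_+$, to $s_-$, and to waiting in $s_1$. Give three coordinates to each $i$, and in them let the action $(i,y)$ in $s_1$ have the feature $\big((1-y)^2,\,2y(1-y),\,y^2\big)$. Every feature is then a probability vector.

Since $y-\theta=(1-\theta)y-\theta(1-y)$, the probability (2) has coefficients
$$\big(\theta_e^2+\epsilon_e,\ \ -\theta_e(1-\theta_e)+\epsilon_e,\ \ (1-\theta_e)^2+\epsilon_e\big)\in[-\tfrac14,\tfrac54]^3 .$$
The probability of $s_+$ has one minus these coefficients. For $V:\mathcal S\to[0,1]$, the squared norm of $\sum_{s'}V(s')\mu_h(s')$ is thus at most $3+3\lfloor d/8\rfloor(5/4)^2\le d$.

For $h<H$ the reward is zero, so the second moment is $\mathbb P_hV^2$. At stage $H$, send every pair to $s_-$. The second moment then depends only on the current state, and so it is linear. ∎

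Set $q=500C$ and $D=\lfloor\log K/(2\log q)\rfloor-2$. Then $K\ge q^{2D+4}$. Since $q\le C^{10}$ and $L\ge200$, we also have $D\ge\max\{7,L/30\}$. Let
$$\mathcal Y=\Big\{\sum_{\ell=1}^D\sigma_\ell q^{-\ell}:\sigma\in\{0,1\}^D\Big\}.$$
Two points of $\mathcal Y$ that first differ in digit $\ell$ are at least $q^{-\ell}/2$ apart.

Put $\epsilon=20C^2/K$, which is at most $q^{-2D}/4$. Let $\mathcal M_\theta$ be the instance with $\epsilon_e=\epsilon$ at all exits. Lemma B.1 gives $F\le42C^2$ on $\mathcal M_\theta$.

The next two lemmas compare transcripts stopped just before a given episode's outcome is revealed, so that they include the play chosen for that episode. We use the chain rule for KL divergence and the Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. By Pinsker's inequality, divergence at most $1/50$ implies total variation at most $0.1$.

**Lemma B.3.** For every $\theta$ and every exit $e$, the algorithm plays $(e,\theta_e)$ on $\mathcal M_\theta$ with probability at least $0.8$.

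*Proof.* Obtain $\mathcal M'$ from $\mathcal M_\theta$ by setting $\epsilon_e=0$. On $\mathcal M'$ we have $F^*=0$, so $F\le2C^2$. Every episode that does not play $(e,\theta_e)$ fails with probability at least $\epsilon$. On $\mathcal M'$, the probability of never playing $(e,\theta_e)$ is therefore at most $2C^2/(K\epsilon)=0.1$.

Stop at the first play of $(e,\theta_e)$. Earlier plays at $e$ have $(y-\theta_e)^2\ge q^{-2D}/4$, so each contributes at most $8\epsilon^2q^{2D}$ to the divergence. Other plays contribute nothing. The total is at most $3200C^4q^{2D}/K\le1/50$. ∎

**Lemma B.4.** Draw the $\theta_e$ independently and uniformly from $\mathcal Y$. Fix $e$ and $\ell\in[D]$. With probability at least $0.35$, the algorithm plays some $(e,y)$ in which $y$ first differs from $\theta_e$ in digit $\ell$.

*Proof.* Pair $\theta$ with the vector $\theta'$ obtained by flipping digit $\ell$ of $\theta_e$, and let $\sigma$ be the original digit. Stop at the first play $(e,y)$ in which $y$ agrees with $\theta_e$ in the first $\ell-1$ digits. This stopping time is the same for $\theta$ and $\theta'$.

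An earlier play $(e,y)$ satisfies $|\theta_e-\theta_e'|=q^{-\ell}\le(2/q)|y-\theta_e|$. Its failure probabilities $p,p'\le1/2$ thus obey $|p-p'|\le5p/q$, which gives $\mathrm{kl}(p,p')\le100p/q^2$. The total divergence is at most
$$100F/q^2\le4200C^2/q^2\le1/50 .$$

Let $Z$ be digit $\ell$ of the play at the stopping time, with $Z=\bot$ if there is no such play. By Lemma B.3,
$$\Pr\nolimits_\theta(Z=1-\sigma)+\Pr\nolimits_{\theta'}(Z=\sigma)\ge\Pr\nolimits_\theta(Z\ne\bot)-0.1\ge0.7 .$$
Averaging over the pairs proves the lemma. ∎

*Proof of Theorem 4.1.* There are $M=\lfloor d/8\rfloor(H-1)$ exits. By Lemma B.4, the expected number of distinct pairs $(e,y)$ played is at least $0.35MD$. A deterministic policy plays at most one pair, because the trajectory before the exit is deterministic. Hence some $\theta$ has
$$\mathbb EN_{\rm sw}\ge0.35MD-1=\Omega(dHL).\qquad∎$$

## Appendix C. Proof of Theorem 4.2

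Keep $q$, $D$ and $\mathcal Y$ from Appendix B. We prove one lemma for each term of the bound.

**Lemma C.1.** Some exit instance has $\mathbb EN_{\rm sw}\ge0.39D$.

*Proof.* Give all exits the same uniformly random $\theta\in\mathcal Y$, and set every $\epsilon_e=0$. Then $F\le2C^2$. Let $p_\theta(\pi)$ be the failure probability of a policy $\pi$. Put $K_\ell=\lfloor q^{2\ell}/50\rfloor$, so that $K_{D+1}\le K$.

Fix $\ell\in[D]$ and let $\theta'$ be $\theta$ with digit $\ell$ flipped. For $a,b\in[0,1/3]$, the Hellinger affinity of the Bernoulli laws with means $a^2$ and $b^2$ is
$$ab+\sqrt{(1-a^2)(1-b^2)}\ge1-(a-b)^2 .$$
Under any policy, the laws of one episode under $\theta$ and $\theta'$ thus have affinity at least $1-q^{-2\ell}$. By induction, the first $K_\ell$ episodes have affinity at least $(1-q^{-2\ell})^{K_\ell}$. Their total variation distance is at most $\sqrt{2K_\ell q^{-2\ell}}\le0.2$.

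Every policy satisfies $p_\theta(\pi)+p_{\theta'}(\pi)\ge q^{-2\ell}/2$. Averaging over $\theta$, we find that $p_\theta(\pi^{K_\ell+1})\ge q^{-2\ell}/4$ with probability at least $0.4$.

If such a policy is kept through episode $K_{\ell+1}$, then $\sum_kp_\theta(\pi^k)\ge q^2/400=625C^2$. This sum has mean $F$, so the event has probability less than $0.01$. Hence each of the $D$ blocks $(K_\ell,K_{\ell+1}]$ contains a switch with probability at least $0.39$. ∎

**Lemma C.2.** Let $G=\min\{D,\lfloor(d-3)/2\rfloor\}$, $I=\lceil20C^2\rceil$ and $b=\lceil\log_2(10I^2)\rceil$. Some MDP with one-hot features has
$$\mathbb EN_{\rm sw}\ge0.6\,G\Big(\frac{H-2}{b}-1\Big).$$

*Proof.* Let $p=1/(40I)$. From $s_1$, the agent enters the state of lock $j\in[G]$ with probability $p^j$, and otherwise enters $s_+$. Each lock has $H-2$ levels, at stages $2,\dots,H-1$.

At each level one of two actions is correct, chosen independently and uniformly. The correct action stays in the lock and the other leads to $s_-$. The states $s_\pm$ are absorbing, and at stage $H$ every state except $s_-$ pays 1. One-hot features of dimension $2G+3\le d$ suffice. Since $F^*=0$, we have $F\le2C^2$.

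Let $K_0'=0$ and $K_j'=4Ip^{-j}$. Then $K_G'\le q^{2D+2}\le K$. Block $j$ consists of the episodes in $(K_{j-1}',K_j']$. Fix $j$, and call an episode that enters lock $j$ an *attempt*. Each of the following events has probability at most $0.1$:

1. There is an attempt before block $j$. The expected number of these is at most $K_{j-1}'p^j\le0.1$.
2. Block $j$ has fewer than $I$ attempts. Their number is binomial with mean at least $2I\ge160$, so Chebyshev's inequality applies.
3. The whole run has at least $I$ failures. This follows from Markov's inequality.

Let the *frontier* be the deepest level of lock $j$ at which an action has been taken. Let a *stretch* be a maximal sequence of consecutive episodes with one policy.

Condition on the history at the moment when the $i$th attempt enters the lock. The correct actions beyond the frontier are still independent and uniform. Suppose that the current policy were kept for $I$ attempts. Each would pass the $b$ levels after the current frontier with probability at most $2^{-b}$. A union bound over these attempts and over $i\le I$ shows that a fourth event has probability at most $I^22^{-b}\le0.1$:

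4. Within the first $I$ attempts, a single stretch advances the frontier by more than $b$.

If none of the four events occurs, the first $I$ attempts all lie in block $j$, and one of them passes the whole lock. At least $(H-2)/b$ stretches then meet block $j$, so the block contains at least $(H-2)/b-1$ switches. Summing over $j$ and fixing the correct actions proves the lemma. ∎

*Proof of Theorem 4.2.* We have $D\ge L/30$, $G=\Omega(\min\{d,L\})$ and $b=O(\log C)$. Since $G\le D$, the larger of the bounds in Lemmas C.1 and C.2 is $\Omega(D+GH/b)$. ∎

## Appendix D. Proof of Theorem 4.3

By assumption, $\Gamma$ is at least a large constant times $d^2H^2\log K$, and $\Gamma^{55}\le K$. We use these facts without further comment.

The safeguard limits the number of deployments, including the final run, to $\Gamma$. Fewer than $\Gamma^2$ folds are therefore opened. Each fold has at most $K$ episodes, and each $\nu_h$ has mass at most $K$.

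### D.1 High Probability Events

**Lemma D.1.** Suppose a fold is opened and $V:\mathcal S\to[0,1]$ is determined by earlier folds. Let $f^*$ be the function being estimated, either $\mathbb P_hV$ or $r_h+\mathbb P_hV$. With probability at least $1-e^{-\iota/2}$,
$$u_h/2\le\hat u_h\le2u_h,\qquad \underline f_h[V]\le f^*\le\overline f_h[V],\qquad \overline f_h[V]-\underline f_h[V]\le\beta_h(V)\,u_h,$$
where $\beta_h(V)=\Gamma+\Gamma^{-6}\sqrt{\nu_h(\mathbb V_hV)}$.

*Proof.* We apply Lemma E.3 to $e^{O(d\log K)}$ sums, so a union bound suffices when $c_0$ is large.

First apply it to $\sum_i|f_w(z_i)|$, for $w$ in a $(1/K)$-net of the unit sphere. For every unit vector $w$, each of $\sum_i|f_w(z_i)|$ and $m\nu_h(|f_w|)$ is then at most twice the other plus $2\iota+3$. Since $m\ge2\iota+3$, the empirical norm is within a factor 2 of $\|\cdot\|_h$. This proves the first claim.

Write $f^*=f_{w^*}$, $X_i=y_i-f^*(z_i)$ and $v=\nu_h(\mathbb V_hV)$. Then $|X_i|\le1$, $\mathbb E[X_i|z_i]=0$ and $\sum_i\mathbb EX_i^2=mv$. By Lemma E.3, each of $mv$ and $\sum_iX_i^2$ is at most twice the other plus $2\iota$. By the same lemma, the left side of (3) at $w^*$ is at most $\sqrt{2\iota mv}+\iota$. Hence $w^*\in\mathcal C$.

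Now take $w\in\mathcal C$ and put $E=\sum_i|f_w-f^*|(z_i)$. Apply (3) to both $w$ and $w^*$, with $w'$ the net point nearest to $w-w^*$. Since $(f_w-f^*)^2\le2|f_w-f^*|$,
$$E-2\le6\sqrt{\iota\Big(2\sum_iX_i^2+4E\Big)}+6\iota .$$
It follows that $E=O(\sqrt{\iota mv}+\iota)$, and so
$$\|w-w^*\|_h\le2(4\sqrt d+E/m)\le\beta_h(V)/2 .$$
The last claim follows from the definition of $u_h$. ∎

The algorithm computes $e^{O(d\log K)}$ intervals in total. With probability at least $1-1/K$, all of them satisfy Lemma D.1. We work on this event, except when taking expectations in Section D.3.

### D.2 Accuracy of Planning

Using the current widths, masks and active sets, define
$$W_h(s)=\max_{\pi\in\Pi}\mathbb E_\pi\Big[\sum_{l\ge h}u_l(z_l)\,\Big|\,s_h=s\Big],\qquad U_h=\max_{\pi\in\Pi}\sum_{l<h}J_l(\pi,\chi_lu_l).$$
Note that $U_h\le W_1(s_1)$. We prove by induction that
$$W_1(s_1)\le\Gamma^{1-t}\quad\text{just before Eliminate in phase }t. \tag{5}$$
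For $t=0$, meaning the start of the algorithm, this holds because $W_1\le H$.

Assume (5) for all phases before $t$. Then throughout phase $t$,
$$nW_1(s_1)\le\Gamma^2,\qquad \nu_h(\mathbb P_hW_{h+1})\le\Gamma^{10}. \tag{6}$$
The first bound holds because widths and active sets only shrink.

For the second, take a deterministic policy run in a phase $t'\le t$. Follow it through stage $h$, and then follow the maximizer that defines $W_{h+1}$. The combined policy was active at the start of phase $t'$. By (5), its expected total width is at most $\Gamma^{2-t'}$. The deployment has weight $\Gamma^{7+t'}$, and there are at most $\Gamma$ deployments.

**Lemma D.2.** Suppose $g\le au_h$. Then Plan$(h,g)$ returns $\underline J,\overline J,\pi$ with
$$\underline J\le J_h(\pi,g)\le\max_{\pi'\in\Pi}J_h(\pi',g)\le\overline J,\qquad \overline J-\underline J\le4(\Gamma+\sqrt a/\Gamma)\,U_h .$$
Evaluating any $\pi\in\Pi$ gives an interval that contains $J_h(\pi,g)$ and obeys the same length bound.

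*Proof.* The first chain of inequalities follows from Lemma D.1 by backward induction.

For the length, let $B\ge\Gamma$ be the largest of the radii $\beta_l(\overline V_{l+1})$ and $\beta_l(\underline V_{l+1})$ in the recursion. If $h=1$, there is nothing to prove. For $l<h$,
$$\overline Q_l-\underline Q_l\le\chi_l\big(2Bu_l+\mathbb P_l(\overline V_{l+1}-\underline V_{l+1})\big). \tag{7}$$
Unrolling (7) gives $\overline J-\underline J\le2BU_h$ and $\overline V_l-\underline V_l\le2BW_l$.

Since $g\le au_h$, we have $\underline V_l\le aW_l$, and hence $\overline V_l\le(a+2B)W_l$. The variance of a $[0,1]$-valued variable is at most its mean. By (6),
$$B\le\Gamma+\Gamma^{-6}\sqrt{(a+2B)\Gamma^{10}}\le\Gamma+\sqrt a/\Gamma+B/2 .$$
This proves the length bound. The same argument applies to evaluation. ∎

**Lemma D.3.** In phase $t$, the following hold.

1. For each stage $l$ that has passed step (c), every $\pi\in\Pi$ has $nJ_l(\pi,1-\chi_l)\le1$.
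2. While stage $h$ is being processed, $nU_h\le2H\Gamma^{-3}$, and step (a) has $n(\overline J-\underline J)\le1/2$.
3. Whenever step (b) deploys, $n\,\mathbb E_\pi g(z_h)\ge1/2$.
4. The bound (5) holds for phase $t$.

*Proof.* When stage $l$ passes with the function $g$, every $\pi\in\Pi$ has $nJ_l(\pi,g)\le1$. Also $1-\chi_l\le g$ and $\chi_lu_l\le2\Gamma^{-3}g$, and the latter remains true as $u_l$ decreases. This gives part 1 and the bound on $U_h$.

Lemma D.2 with $a=2\Gamma^3$ gives the rest of part 2. Part 3 follows because $n\overline J>1$ implies $n\underline J>1/2$.

At the end of the phase, a trajectory of any $\pi\in\Pi$ is masked with probability at most $H/n$. Hence $nW_1(s_1)\le H^2+2H\Gamma^{-3}\le\Gamma$, which is part 4. ∎

This completes the induction.

### D.3 Proof of the Regret Bound

Consider Eliminate in phase $t$. By induction, all optimal actions are active. Hence $\underline Q_h\le Q_h^*\le\overline Q_h$, and optimal actions stay active.

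Let $B$ be the largest radius in this recursion, and put $v^*=\sum_h\nu_h(\mathbb V_hV_{h+1}^*)$. As in (7), $(\overline Q_h-\underline Q_h)(s,a)\le2BW_h(s)$ for every active $a$. If $V$ is $\overline V_{h+1}$ or $\underline V_{h+1}$, then
$$\mathbb V_hV\le2\mathbb V_hV_{h+1}^*+2\mathbb P_h|V-V_{h+1}^*|\le2\mathbb V_hV_{h+1}^*+4B\,\mathbb P_hW_{h+1}.$$
By (6), $B\le\Gamma+\Gamma^{-6}\sqrt{2v^*+4B\Gamma^{10}}$. Therefore $B\le2\Gamma+\sqrt{v^*}$.

An action that survives has $\overline Q_h(s,a)\ge\underline V_h(s)$, so
$$V_h^*(s)-Q_h^*(s,a)\le(\overline V_h-\underline V_h)(s)+(\overline Q_h-\underline Q_h)(s,a)\le4BW_h(s).$$
An active policy satisfies $\mathbb E_\pi W_h(s_h)\le W_1(s_1)$. Summing over stages and using (5), every surviving policy is $4HB\Gamma^{1-t}$-optimal.

A deployment in phase $t+1$ lasts $\Gamma^{24+t}$ episodes, so its regret is at most $\Gamma^{26}B$. The same bound holds for the final run, because $K\le\Gamma^T$. A deployment in phase 1 has regret at most $\Gamma^{24}$. With $v^*$ now denoting its final value,
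$$\mathrm{Regret}(K)\le\Gamma^{27}\big(2\Gamma+\sqrt{v^*}\big).$$
Here we used that the safeguard is never triggered, which Section D.4 shows.

For any deterministic policy $\pi$,
$$\mathbb V_hV_{h+1}^*\le2\mathbb V_hV_{h+1}^\pi+2\mathbb P_h(V_{h+1}^*-V_{h+1}^\pi),\qquad \mathbb E_\pi(V_{h+1}^*-V_{h+1}^\pi)(s_{h+1})\le(V_1^*-V_1^\pi)(s_1).$$
Let $R=\mathbb E\,\mathrm{Regret}(K)$. The weight of a completed deployment is at most its length, so $\mathbb Ev^*\le2\mathbb E\,\mathrm{Var}_K+2HR$. The failure event of Section D.1 adds at most 1 to $R$. By Jensen's inequality,
$$R\le1+\Gamma^{27}\big(2\Gamma+\sqrt{2\mathbb E\,\mathrm{Var}_K+2HR}\big).$$
Finally, $\Gamma^{27}\sqrt{2HR}\le R/2+H\Gamma^{54}$. Hence $R\le\Gamma^{55}(\sqrt{\mathbb E\,\mathrm{Var}_K}+1)$, which implies (1).

### D.4 Proof of the Switching Bounds

Apply Lemma E.1 to the unit ball of $\|\cdot\|_h$. This gives $w_1,\dots,w_d$ with $\|w_i\|_h\le1$ and
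$$u_h\le\sum_{i\le d}|f_{w_i}|,\qquad\text{so that}\qquad\nu_h(u_h)\le d. \tag{8}$$

**Lemma D.4.** The deterministic version completes at most $3dT$ deployments at each stage $h$.

*Proof.* Let $\omega_j$ be the measure that the $j$th such deployment adds to $\nu_h$. By Lemma D.3(3) and $g\le2\Gamma^3u_h$, the width just before this deployment satisfies $\omega_j(u_h)\ge\Gamma^4/4$.

By (8), there is a vector $w_j$ with $\omega_j(|f_{w_j}|)\ge\Gamma$ and with $\|w_j\|_h\le1$ at that time. Put $x_j=\int\mathrm{sgn}(f_{w_j})\,\phi\,d\omega_j$. Then
$$\langle x_j,w_j\rangle\ge\Gamma,\qquad\sum_{i<j}|\langle x_i,w_j\rangle|\le1,\qquad\sum_i|\langle x_i,w_j\rangle|\le K .$$
Lemma E.2 bounds the count by $d\log(1+K^2)/\log\Gamma\le3dT$. ∎

We turn to the stochastic version. For a function $\psi$ of stage-$h$ pairs, write $\bar\psi(s)=\max_{a\in\mathcal A_h(s)}\psi(s,a)$. We use two properties of Mix$(\pi)$.

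First, it runs each of $\pi,\rho_1,\dots,\rho_{H-1}$ without modification with probability at least $1/(4H)$.

Second, at every state it uses each spanner index with probability $1/(dH)$. Earlier spanners also span the currently active features, because active sets only shrink. So whenever $\psi(z)$ is a seminorm of $\phi(z)$,
$$\nu_h(\bar\psi)\le dH\,\nu_h(\psi). \tag{9}$$
By (8) and (9), the function $g$ of step (a) always satisfies
$$\nu_h(\bar g)\le2\Gamma^3d^2H\le\Gamma^4. \tag{10}$$

**Lemma D.5.** A distribution $\rho_l$ satisfying (4) exists. For every $V:\mathcal S\to[0,1]$, any such distribution satisfies
$$\max_{\pi\in\Pi}J_l(\pi,\mathbb P_lV)\le d\,\mathbb E_{\rho_l}V(s_{l+1})+\big(\Gamma^2+\sqrt{\nu_{l+1}(V)}\big)U_l+2dK^{-2}.$$

*Proof.* Take a barycentric spanner of the vectors $\mathbb E_{\pi_f}[\phi(z_l)\prod_{l'<l}\chi_{l'}(z_{l'})]$, $f\in\mathcal F$, given by policies $\pi_1,\dots,\pi_d$. Every $f\in\mathcal F$ is linear and nonnegative, so
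$$\underline J(f)\le J_l(\pi_f,f)\le\sum_iJ_l(\pi_i,f)\le\sum_i\overline J(\pi_i,f).$$
The uniform distribution on the spanner therefore satisfies (4).

Now let $f=f_w\in\mathcal F$ be the net point nearest to $\mathbb P_lV$. Since $\nu_l(\mathbb P_lV)=\nu_{l+1}(V)$, we have $f\le au_l$ with $a=\|w\|_l\le\sqrt d+1+\nu_{l+1}(V)$. By (4) and Lemma D.2,
$$\max_{\pi\in\Pi}J_l(\pi,f)\le d\,\mathbb E_{\pi\sim\rho_l}J_l(\pi,f)+4(d+1)(\Gamma+\sqrt a/\Gamma)U_l .$$
Replace $f$ by $\mathbb P_lV$, at a cost of $(d+1)K^{-2}$, and drop the masks on the right. ∎

**Lemma D.6.** The stochastic version deploys at most once at each stage of each phase.

*Proof.* Suppose it has just deployed at stage $h$, and let $g$ be the next function computed in step (a). By Lemma D.3(2), it suffices to show that $n\max_{\pi\in\Pi}J_h(\pi,g)\le1/2$.

If $h=1$, then $\nu_1$ puts mass at least $\Gamma^7n$ on $s_1$. So (10) gives $n\bar g(s_1)\le\Gamma^{-3}$.

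If $h\ge2$, the deployment ran $\rho_{h-1}$ with weight at least $\Gamma^7n/(4H)$. So (10) gives $n\,\mathbb E_{\rho_{h-1}}\bar g(s_h)\le4H\Gamma^{-3}$. Lemma D.5 holds for all $V$ simultaneously, so we may take $V=\bar g$. Using $U_{h-1}\le U_h$, Lemma D.3(2) and $n\le\Gamma K$,
$$n\max_{\pi\in\Pi}J_h(\pi,g)\le n\max_{\pi\in\Pi}J_{h-1}(\pi,\mathbb P_{h-1}\bar g)\le\frac{4dH}{\Gamma^3}+\frac{4H}{\Gamma}+\frac{2d\Gamma}{K}\le\frac12 .\qquad∎$$

Call a deployment *late* if it is not the first of its phase.

**Lemma D.7.** Over all phases, the stochastic version makes at most $29d$ late deployments at each stage $h$.

*Proof.* After the first deployment of a phase, all $\pi\in\Pi$, $l\in[H]$ and $V:\mathcal S\to[0,1]$ satisfy
$$\Gamma^7n\,\mathbb E_\pi V(s_l)\le\Gamma\nu_l(V)+\Gamma^{18}. \tag{11}$$
For $l=1$ this holds because $\nu_1$ has mass at least $\Gamma^7n$. For $l\ge2$, apply Lemma D.5 at the time of that first deployment. By Lemma D.3(1), the masks remove probability at most $H/n$. By (6), $nU_{l-1}\le\Gamma^2$. The left side of (11) is therefore at most
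$$4dH\,\nu_l(V)+\Gamma^9\big(\Gamma^2+\sqrt{\nu_l(V)}\big)+\Gamma^7H+1 .$$
Now (11) follows from $\Gamma^9\sqrt{\nu_l(V)}\le\nu_l(V)+\Gamma^{18}/4$.

Consider the $j$th late deployment at stage $h$. Let $\pi_j$ and $g_j$ come from step (a), and let $\nu$ be the measure just before this deployment. By Lemma D.3(3) and (10),
$$\Gamma^7n\,\mathbb E_{\pi_j}\bar g_j(s_h)\ge\Gamma^7/2,\qquad\nu_h(\bar g_j)\le\Gamma^4 .$$
This is impossible for $h=1$, since $\nu_1$ has mass at least $\Gamma^7n$. So assume $h\ge2$, and define the unpredicted part of the state distribution at stage $h-1$:
$$\xi_j(s)=\big(\Gamma^7n\Pr\nolimits_{\pi_j}(s_{h-1}=s)-\Gamma\nu_{h-1}(s)\big)_+ .$$
Applying (11) to the indicator of its support shows that $\xi_j$ has mass at most $\Gamma^{18}$. This bound does not depend on the phase.

Write $\mathbb P_{h-1}\bar g_j=f_{w_j}$, a function with values in $[0,1]$, and put
$$x_j=\sum_s\xi_j(s)\,\phi\big(s,\pi_{j,h-1}(s)\big).$$
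We have $\nu_{h-1}(f_{w_j})=\nu_h(\bar g_j)\le\Gamma^4$. By (9), $\Gamma\nu_{h-1}(\bar f_{w_j})\le\Gamma^6$. Therefore
$$\langle x_j,w_j\rangle\ge\Gamma^7/2-\Gamma^6\ge\Gamma^6 .$$
Each earlier late deployment $i$ ran $\pi_i$ with probability at least $1/(4H)$, so
$$\sum_{i<j}\langle x_i,w_j\rangle\le4H\,\nu_{h-1}(f_{w_j})\le\Gamma^5 .$$
Finally, $0\le\langle x_i,w_j\rangle\le\Gamma^{18}$ for all $i$, and there are at most $\Gamma$ indices. Apply Lemma E.2 to the vectors $\Gamma^{-5}x_j$ and $w_j$, with $\lambda=\Gamma$ and $R=\Gamma^{14}$. The count is at most $d\log(1+\Gamma^{28})/\log\Gamma\le29d$. ∎

*Proof of Theorem 4.3.* By Lemma D.4, the deterministic version completes at most $3dHT$ deployments. By Lemmas D.6 and D.7, the stochastic version completes at most $T+H\min\{T,29d\}$. On the event of Section D.1, every step is defined and the safeguard is never triggered, so Section D.3 gives (1). Outside that event, the safeguard enforces the switching bounds. Lastly, $T=O(L)$ because $\log\Gamma=\Omega(\log C)$ and $L\ge1$. ∎

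## Appendix E. Auxiliary Lemmas

**Lemma E.1** (Barycentric spanner; Awerbuch and Kleinberg, 2008). Every nonempty compact set $X\subset\mathbb R^d$ contains points $x_1,\dots,x_d$, possibly repeated, such that every $x\in X$ equals $\sum_ic_ix_i$ with all $|c_i|\le1$.

**Lemma E.2.** Let $x_j,w_j\in\mathbb R^d$ for $j\in[r]$. Suppose that, for every $j$,
$$\langle x_j,w_j\rangle\ge\lambda>0,\qquad\sum_{i<j}|\langle x_i,w_j\rangle|\le1,\qquad\sum_{i\le r}|\langle x_i,w_j\rangle|\le R .$$
Then $r\log(1+\lambda^2/2)\le d\log(1+R^2)$.

*Proof.* Work in the span of the $x_i$, projecting the $w_j$ onto it. Put
$$M_j=R^{-2}\sum_{i\le r}x_ix_i^\top+\sum_{i<j}x_ix_i^\top .$$
Then $w_j^\top M_jw_j\le2$, so the Cauchy–Schwarz inequality gives $x_j^\top M_j^{-1}x_j\ge\lambda^2/2$. Hence $\det M_{j+1}\ge(1+\lambda^2/2)\det M_j$. The claim follows because $M_{r+1}=(1+R^2)M_1$. ∎

**Lemma E.3** (Bernstein and Chernoff inequalities). Let $X_i$ be independent, let $S=\sum_iX_i$, and let $\iota>0$. Each of the following holds with probability at least $1-2e^{-\iota}$.

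1. If $|X_i|\le1$ and $\mathbb EX_i=0$, then $|S|\le\sqrt{2\iota\sum_i\mathbb EX_i^2}+\iota$.
2. If $X_i\in[0,1]$, then $S\le2\mathbb ES+2\iota$ and $\mathbb ES\le2S+2\iota$.
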